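# A Maximum, Not a Sum: Optimal Rates for Budget-constrained Uncertainty Quantification in Contextual Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to estimate the optimal conditional expected cost of a contextual stochastic program with a centered normal limit. Suppose there are $d_x$ covariates, $d_z$ decision variables, and a solver with error $O(m^{-\beta})$ after $m$ iterations. To reach accuracy $\varepsilon$, the central limit theorems of Wang and Zhang (2025) need a budget exceeding $\varepsilon^{-(2+d_x/2+1/\beta)}$. We lower this exponent for every $\beta$. For solvers whose guarantee survives reweighting of the data, we show that the optimal exponent is
$$\max\Big\{2+\frac{d_x}{2},\ \min\Big\{d_z,\ \frac1\beta+\frac{2d_z}{d_z+2}\Big\}\Big\}$$
whenever $\beta\le 1/2$ or $\beta\ge 2/d_x$, and hence for every $\beta$ when $d_x\ge4$. With a linearly or superlinearly convergent solver, the budget costs nothing in rate or variance. If the conditional expected cost is convex in the decision and has smoothness $s$ in the covariates, we attain the optimal exponent $2+d_x/s$ for every $s$, although the estimated objective may be nonconvex. All these procedures give asymptotically exact confidence intervals.

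## 1. Introduction

In contextual stochastic optimization (CSO), a decision is made after covariates are observed and before an uncertain outcome is revealed. Weighted sample average approximation (wSAA) estimates the conditional expected cost by averaging over past observations whose covariates resemble the current ones. A confidence interval for the optimal cost must account for both sampling error and the error left by the solver.

Wang and Zhang (2025) analyzed both errors. For Nadaraya–Watson weights, they proved a central limit theorem (CLT) for the exact wSAA value at every rate $n^{-\gamma}$ with $0<\gamma<2/(4+d_x)$. They then divided a budget $\Gamma\approx nm$ between $n$ observations and $m$ iterations. Their best budget-constrained rates are
$$\Big(\frac{\Gamma}{\log\log\Gamma}\Big)^{-\gamma},\qquad \Big(\frac{\Gamma}{\log\Gamma}\Big)^{-\gamma},\qquad \Gamma^{-1/(1/\gamma+1/\beta)} \tag{1}$$
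for superlinear, linear, and sublinear solvers, respectively. When the convergence parameters are unknown, they recommend over-optimizing, which slows the first two rates further.

Call $1/\gamma$ the *work exponent* of the rate $\Gamma^{-\gamma}$, since accuracy $\varepsilon$ then takes a budget of $\varepsilon^{-1/\gamma}$. In the last rate of (1), the statistical and computational exponents add, because every observation is processed in every iteration. We show that the sum can be replaced by a maximum, and we identify the computational term in that maximum.

### 1.1 Main Contributions

First, we prove a budget-constrained CLT that improves all three rates in (1) without assuming convexity (Theorem 1). Part of the gain is elementary: observations with zero weight need to be read only once. The rest comes from two procedures. One compresses the data to about $\varepsilon^{-2d_z/(d_z+2)}$ scenarios, fewer than the $\varepsilon^{-2}$ that random sampling needs, before calling the solver. The other uses no solver. Neither needs a Lipschitz constant or a convergence parameter as input.

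Second, we prove lower bounds for all procedures, including adaptive and randomized ones (Theorem 2). Each bound holds on a fixed instance as the budget grows. The exponents match those of Theorem 1 unless $1/2<\beta<2/d_x$. In that range, which is empty for $d_x\ge4$, we leave a gap smaller than $4/(d_z+2)$.

Third, we go beyond the rate $\Gamma^{-2/(4+d_x)}$ for smoother problems. This requires negative weights, which destroy the convexity of the wSAA objective. We nevertheless obtain a CLT at the optimal nonparametric rate whenever the true objective is convex (Theorem 3).

### 1.2 Related Works

Kernel-weighted approximations for CSO were developed by Ban and Rudin (2019) and Bertsimas and Kallus (2020), and Wang et al. (2024) gave generalization bounds. The closest work is Wang and Zhang (2025), whose allocation analysis follows that of Royset and Szechtman (2013) for problems without covariates.

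Other studies exploit particular structure. Pasupathy and Song (2021) use warm starts for two-stage linear programs. Chen et al. (2026) analyze subgradient methods for nonsmooth sample averages under approximate strong convexity. Cao et al. (2025) combine high-order kernels with stochastic approximation for differentiable contextual objectives and bound the mean squared error of the iterates. We know of no earlier determination of the optimal work exponent in the setting of (1).

Our tools have several sources:

- **Estimation.** Local polynomial weights and the rate $n^{-s/(2s+d_x)}$ are classical (Stone 1980, Fan and Gijbels 1996). Raising the polynomial degree to center a limit is the idea of robust bias correction (Calonico et al. 2018).
- **Compression.** Repeated halving is standard in discrepancy theory (Matoušek 1999). We use the walk of Alweiss et al. (2021), with the analysis of Dwivedi and Mackey (2024). Appending coordinate vectors to the balanced features follows Harshaw et al. (2024) and Bansal and Jiang (2025).
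- **Search.** Using fewer samples at finer scales is the multilevel idea of Heinrich and Sindambiwe (1999). We combine it with knockout selection (Even-Dar et al. 2006, Zhong and Hong 2022).
- **Nearly convex minimization.** Cuts built from function values go back to Nemirovski and Yudin (1983); see also Protasov (1996) and Agarwal et al. (2013). Belloni et al. (2015) minimize approximately convex functions, including ones whose perturbation shrinks near the optimum.
- **Lower bounds.** Hidden wells are the usual device in global optimization (Nemirovski and Yudin 1983). The passage to a fixed instance follows the theory of individual lower rates (Györfi et al. 2002).

### 1.3 Notation and Organization

We write $d=d_z$, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{osc}\phi=\sup\phi-\inf\phi$. The vectors $e_j$ are coordinate vectors, and $\Rightarrow$ denotes convergence in distribution. Constants $C$ may depend on the instance but not on $\Gamma$.

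Section 2 gives the model. Sections 3 and 4 state the upper and lower bounds. Section 5 treats convex problems, Section 6 gives confidence intervals, and Section 7 concludes. Proofs are in the supplemental material.

## 2. Problem Formulation

We observe i.i.d. copies $(x_i,y_i)$ of $(X,Y)$. Let $f(z,x)=\mathbb E[F(z;Y)\mid X=x]$, and fix a context $x_0$. Write $f(z)=f(z,x_0)$ and $F_i=F(\cdot\,;y_i)$. The target is
$$f^*=\min_{z\in\mathcal Z}f(z).$$

### 2.1 Basic Assumptions

**Assumption 1 (Regularity).** The set $\mathcal Z\subseteq[0,1]^d$ is nonempty and compact, and every $F(\cdot\,;y)$ is $C_F$-Lipschitz.

**Assumption 2 (Smoothness of order $s>0$).** Near $x_0$, the covariate $X$ has a Lipschitz density $p$ with $p(x_0)>0$. There are polynomials $P_z$ of degree at most $q=\lfloor s\rfloor$, with $P_z(0)=f(z)$, such that
$$\sup_{z\in\mathcal Z}|f(z,x)-P_z(x-x_0)|=o(\|x-x_0\|^s)\quad\text{as }x\to x_0.$$

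**Assumption 3 (Uniqueness).** The function $f$ has a unique minimizer $z^*$ on $\mathcal Z$.

**Assumption 4 (Moments).** For some $\iota>0$, $\mathbb E[|F(z^*;Y)|^{2+\iota}\mid X=x]$ is bounded near $x_0$. The variance $\sigma^2(x)=\operatorname{Var}(F(z^*;Y)\mid X=x)$ is continuous at $x_0$.

Placing $\mathcal Z$ in the unit cube is a normalization. At an interior point $x_0$, the assumptions of Wang and Zhang (2025) imply ours for every $s<2$, by Taylor's theorem. They imply ours for $s=2$ if, in addition, $\nabla_x^2f(z,x)$ is jointly continuous.

### 2.2 Weighted Sample Average Approximation

Fix a bounded, symmetric probability density $K$ supported on the unit ball of $\mathbb R^{d_x}$. Fix also $h_0>0$ and a target exponent
$$0<\gamma\le\gamma_s:=\frac{s}{2s+d_x}.$$
Set $h=h_0n^{-(1-2\gamma)/d_x}$ and $N=nh^{d_x}=h_0^{d_x}n^{2\gamma}$. The condition $\gamma\le\gamma_s$ says that $h^s=O(N^{-1/2})$.

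Let $u_i=(x_i-x_0)/h$. Let $U(u)$ list the monomials of degree at most $q$, starting with $1$, and put $\Sigma_n=N^{-1}\sum_iK(u_i)U(u_i)U(u_i)^\top$. The Nadaraya–Watson and local polynomial weights are
$$\bar w_i=\frac{K(u_i)}{\sum_jK(u_j)},\qquad w_i=\frac1N\,e_1^\top\Sigma_n^{-1}U(u_i)K(u_i).$$
They are well defined with probability tending to one, and they give two objectives,
$$\bar f_n=\sum_i\bar w_iF_i,\qquad \hat f_n=\sum_iw_iF_i.$$
Each has $O_{\mathbb P}(N)$ nonzero terms. The weights $w_i$ may be negative.

With $\Sigma=\int KUU^\top$ and $K_q(u)=e_1^\top\Sigma^{-1}U(u)K(u)$, define
$$\mathsf V=\frac{\sigma^2(x_0)}{p(x_0)}\int K_q^2 .$$
For $s<2$, symmetry gives $K_q=K$. In that case $\mathsf V$ is exactly the variance in the unconstrained CLT of Wang and Zhang.

### 2.3 Computational Budgets

A procedure knows $\mathcal Z$ and accesses the rest of the problem through three operations:

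1. Drawing an observation costs one unit.
2. Evaluating $F_i$ at one point costs one unit. Our procedures use only the value. Our lower bounds also allow any local information, such as a gradient.
3. Running the solver for $m$ iterations on a convex combination of $k$ of the functions $F_i$ costs $km$ units.

The scheme behind (1) costs $n+nm\sim nm$, so this extends its accounting. A procedure is *admissible* if its cost divided by $\Gamma$ tends to one in probability. All our procedures take $n=\Gamma$ and spend $o_{\mathbb P}(\Gamma)$ on everything else.

**Definition 1 (Solver of order $\beta$).** A solver has order $\beta>0$ if there is a constant $\Delta$ such that, on every finite convex combination $\phi$ of functions $F(\cdot\,;y)$, its $m$th iterate satisfies $\phi(z^{(m)})-\min_{\mathcal Z}\phi\le\Delta m^{-\beta}$.

Wang and Zhang require this bound only for the wSAA objective itself. We require it for reweightings too. This is automatic when the bound follows from properties preserved by averaging, as in their subgradient example. Remark 1 gives what holds under their weaker requirement.

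## 3. Statistical–Computational Tradeoffs

### 3.1 Idealized Case: No Computational Constraints

We first record how accurately the optimization must be done. The following conclusion is our goal throughout:
$$n^{\gamma}\big(\hat f_n(\tilde z)-f^*\big)\Rightarrow h_0^{-d_x/2}\mathcal N(0,\mathsf V),\qquad f(\tilde z)-f^*=o_{\mathbb P}(n^{-\gamma}). \tag{2}$$

**Proposition 1.** *Suppose Assumptions 1–4 hold and $0<\gamma\le\gamma_s$. A random point $\tilde z\in\mathcal Z$ satisfies (2) and converges to $z^*$ in probability if either*

*(a) $\hat f_n(\tilde z)-\min\hat f_n=o_{\mathbb P}(n^{-\gamma})$, or*

*(b) $s\le2$ and $\bar f_n(\tilde z)-\min\bar f_n=o_{\mathbb P}(n^{-\gamma})$.*

In case (b), the solver sees only nonnegative weights. The signed weights enter in one final evaluation.

### 3.2 Uncertainty Quantification with Computational Constraints

Consider the closed dyadic subcubes of $[0,1]^d$ that meet $\mathcal Z$. A cube of *level* $l$ has side $2^{-l}$. Fix a representative $z_Q\in Q\cap\mathcal Z$ for each such cube $Q$, and write $Q^-$ for its parent.

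The first procedure repeatedly discards half of the scenarios. The two halves are chosen to nearly agree on a grid, so most of the remaining noise comes from variation within grid cells. The grid is refined as the list shrinks.

**Algorithm 1 (Balanced halving, $d\ge3$).** Put $\varepsilon=\Gamma^{-\gamma}/\log^4\Gamma$ and $a=\log^2\Gamma$.

1. Let $k$ be the least power of two with $k\ge\varepsilon^{-2}$. Draw a list of $k$ functions $F_i$ independently, with probabilities $\bar w_i$.
2. Let $L\ge1$ be the least integer with $2^{-L}\le\varepsilon\sqrt k$. If $2^{dL}>\min\{k,\Gamma/(k\log^2\Gamma)\}$, go to Step 5.
3. Split the list into pairs. Let $H_t$ be the first function of pair $t$ minus the second. Form the vector $v_t$ with entries
$$v_{t,Q}=2^{l-ld/2}\big(H_t(z_Q)-H_t(z_{Q^-})\big),$$
where $Q$ ranges over the cubes of levels $l=1,\dots,L$. Put $\Lambda=1+\max_t\|v_t\|$.
4. For $t=1,\dots,k/2$, compute $\alpha_t=\Lambda^{-2}\langle\sum_{j<t}\varsigma_jv_j,v_t\rangle$. If $|\alpha_t|>a$, abort and return any feasible point. Otherwise draw $\varsigma_t\in\{-1,1\}$ with conditional mean $-\alpha_t/a$. Keep the first function of the pair if $\varsigma_t=1$, and the second otherwise. After the last pair, halve $k$ and return to Step 2.
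5. Run the solver on the average of the list for $m=\lfloor\Gamma/(k\log\Gamma)\rfloor$ iterations, and return its output.

The second procedure compares nearby decisions on common scenarios. Nearby decisions have similar costs in every scenario, so the numerous early comparisons need few samples.

**Algorithm 2 (Tournament in a cube $Q_0$, to level $L$).**

1. The winner of each level-$L$ cube $Q\subseteq Q_0$ is $z_Q$.
2. For $j=1,2,\dots$, process each cube of level $L-j$ in $Q_0$ as follows. Draw $k_j=4^jj^4$ fresh indices $I_t$ with probabilities $|w_i|/\|w\|_1$. Among the winners of the cube's children, select one minimizing $\sum_t\operatorname{sgn}(w_{I_t})F_{I_t}$.
3. Return the winner of $Q_0$.

Define
$$\underline\omega=\frac1\beta+\frac{2d}{d+2},\qquad \overline\omega=\frac1\beta+\max\Big\{\frac{2d}{d+2},\ 2-\frac{2}{\beta d}\Big\}.$$

**Theorem 1.** *Suppose Assumptions 1–4 hold and $0<\gamma\le\gamma_s$. In each of the following cases, an admissible procedure satisfies (2) with $n=\Gamma$:*

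*(i) $1/\gamma\ge d$. No solver is needed.*

*(ii) $s\le2$, a solver of order $\beta$ is available, and $1/\gamma>\overline\omega$.*

The limit is the one obtained by spending the whole budget on data and optimizing for free. The procedures do not use $C_F$, $\Delta$, or $\beta$, although the range of valid $\gamma$ in (ii) depends on $\beta$.

**Example 1.** Let $d_x=2$, $s=2$, and $\beta=1/2$. The sublinear rate in (1) is slower than $\Gamma^{-1/5}$. Theorem 1 gives $\Gamma^{-1/3}$ for $d\le3$, every exponent below $3/10$ for $d=4$, and an exponent above $1/4$ in every dimension.

**Remark 1 (Fast solvers).** If $s\le2$ and $1/\gamma>2+1/\beta$, halving is unnecessary. Run the solver on the nonzero terms of $\bar f_n$ for $\lfloor\Gamma/(N\log\Gamma)\rfloor$ iterations. This costs $O_{\mathbb P}(\Gamma/\log\Gamma)$ and leaves an error
$$O_{\mathbb P}\big(\Gamma^{-\beta(1-2\gamma)}\log^\beta\Gamma\big)=o_{\mathbb P}(\Gamma^{-\gamma}),$$
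so Proposition 1(b) applies. This uses the solver's guarantee only on the wSAA objective.

A linearly convergent solver satisfies that guarantee for every $\beta$. So does a superlinear solver started in its region of convergence. For both, (2) holds for all $\gamma\le\gamma_s$. This removes the logarithms in (1) and the further loss from over-optimizing.

## 4. Optimality of the Rates

An *instance* consists of a distribution, a cost function, and, where applicable, a solver. Write $\hat v_\Gamma$ for a procedure's estimate of $f^*$.

**Theorem 2.** *Let $\mathcal Z=[0,1]^d$ and $s>0$. In each case below, for every admissible procedure there is a fixed instance satisfying Assumptions 1–4 on which $(\hat v_\Gamma-f^*)/\epsilon_\Gamma$ is not bounded in probability.*

*(i) $\epsilon_\Gamma=o(\Gamma^{-\gamma_s})$, even with convex costs and an exact solver.*

*(ii) $\epsilon_\Gamma=o(\Gamma^{-1/d})$, when no solver is supplied.*

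*(iii) $\epsilon_\Gamma=\Gamma^{-\gamma}$ with $1/\gamma<\min\{d,\underline\omega\}$, when a solver of order $\beta$ is supplied.*

*For $s=2$, the instances also satisfy the regularity, smoothness, envelope, and uniqueness assumptions of Wang and Zhang (2025).*

Part (iii) hides a shallow well among decoys that have mean zero. A short run of the solver is allowed to overlook the well. A long run is affordable only on few scenarios, and every weighting of few scenarios makes some decoy deeper than the well. The solver in this construction is adversarial. The bound therefore describes what follows from a convergence guarantee alone, which is also the only information about the solver used in (1).

Define the *optimal work exponent* as the infimum of $1/\gamma$ such that some admissible procedure has error $O_{\mathbb P}(\Gamma^{-\gamma})$ on every instance.

**Corollary 1.** *Let $s\le2$ and $\mathcal Z=[0,1]^d$, and suppose $\beta\le1/2+1/d$ or $\beta\ge s/d_x$. With a solver of order $\beta$, the optimal work exponent is*
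$$\max\Big\{2+\frac{d_x}{s},\ \min\Big\{d,\ \frac1\beta+\frac{2d}{d+2}\Big\}\Big\}.$$
*Every larger work exponent is attained with a centered normal limit. The formula with $s=2$ also holds under the statistical assumptions of Wang and Zhang.*

*Proof.* If $\beta\le1/2+1/d$, then $\overline\omega=\underline\omega$. If $\beta\ge s/d_x$, then $\underline\omega\le\overline\omega<2+1/\beta\le1/\gamma_s$. In both cases Theorems 1 and 2 give the same exponent. For the last assertion, use Theorem 1 with $s\uparrow2$ and Theorem 2 with $s=2$. ∎

## 5. Extensions

Nonnegative weights cannot cancel a second-order bias, which is why Theorem 1(ii) stops at $s=2$. For larger $s$ we minimize $\hat f_n$ itself. Even when every $F_i$ is convex, this is a difference of convex functions, and convex solvers have no guarantee on it. Convexity of the true objective is nevertheless enough.

**Theorem 3.** *Suppose Assumptions 1–4 hold for some $s>0$, and that $\mathcal Z$ and $f$ are convex. For every $d$ and every $0<\gamma\le\gamma_s$, a deterministic admissible procedure satisfies (2) with $n=\Gamma$. It uses no solver and evaluates $\hat f_n$ only $O_{\mathbb P}(d^6\log^2\Gamma)$ times.*

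The sample costs need not be convex, and $f$ need not be differentiable or satisfy a quantitative growth condition. By Theorem 2(i), the rate $\Gamma^{-\gamma_s}$ cannot be improved by any factor tending to zero.

Convexity cannot be weakened to quasiconvexity when $d>2+d_x/s$, because the objectives in the proof of Theorem 2(ii) have cubes as sublevel sets.

**Table 1. Work exponents, with $S=2+d_x/s$.**

| Setting | Wang and Zhang (2025) | Upper bound here | Lower bound here |
|---|---|---|---|
| Solver of order $\beta$, $s=2$ | $S+1/\beta$ | $\max\{S,\min\{d,\overline\omega\}\}$ | $\max\{S,\min\{d,\underline\omega\}\}$ |
| Linear or superlinear solver, $s=2$ | $S$, not attained | $S$, attained | $S$ |
| No solver, any $s$ | Not covered | $\max\{S,d\}$, attained | $\max\{S,d\}$ |
| Convex $f$, any $s$ | At least $2+d_x/2$ | $S$, attained | $S$ |

*Note.* "Attained" means that a centered normal limit holds at exactly that exponent, with no logarithmic loss.

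## 6. Confidence Intervals

The final evaluation of $\hat f_n(\tilde z)$ also supplies the variance estimate
$$\hat\sigma^2=\sum_i\bar w_i\big(F_i(\tilde z)-\bar f_n(\tilde z)\big)^2.$$
Following Wang and Zhang, we studentize with the sum of squared weights. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *In the setting of Theorem 1, Remark 1, or Theorem 3, suppose $\sigma^2(x_0)>0$. For every $\alpha\in(0,1)$, the interval*
$$\Big[\hat f_n(\tilde z)\mp\Phi^{-1}(1-\alpha/2)\,\hat\sigma\,\|w\|\Big]$$
*has width $O_{\mathbb P}(\Gamma^{-\gamma})$ and covers $f^*$ with probability tending to $1-\alpha$.*

## 7. Conclusions

The budget needed for normal inference in CSO is governed by the larger of a statistical and a computational exponent. For convex problems and for fast solvers, only the statistical exponent matters. For slower solvers, the computational exponent depends on how far the scenarios can be compressed.

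We have not determined the exponent for $1/2+1/d<\beta<s/d_x$, where our bounds can differ by up to $\overline\omega-\underline\omega<4/(d+2)$. Like (1), our limits hold for each fixed instance, and we do not claim uniform coverage. The constants are large and we report no experiments, so performance at moderate budgets remains to be studied.

## References

Agarwal A, Foster DP, Hsu D, Kakade SM, Rakhlin A (2013) Stochastic convex optimization with bandit feedback. *SIAM J. Optim.* 23.

Alweiss R, Liu YP, Sawhney M (2021) Discrepancy minimization via a self-balancing walk. *STOC*.

Ban GY, Rudin C (2019) The big data newsvendor: Practical insights from machine learning. *Oper. Res.* 67.

Bansal N, Jiang H (2025) Quasi-Monte Carlo beyond Hardy–Krause. *SODA*.

Belloni A, Liang T, Narayanan H, Rakhlin A (2015) Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*.

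Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Sci.* 66.

Calonico S, Cattaneo MD, Farrell MH (2018) On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113.

Cao H, Hu JQ, Hu J (2025) A kernel-based stochastic approximation framework for contextual optimization. arXiv:2510.24033.

Chen X, Fu O, Tu J, Zhang Y (2026) Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

Dwivedi R, Mackey L (2024) Kernel thinning. *J. Mach. Learn. Res.* 25.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7.

Fan J, Gijbels I (1996) *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

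Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Harshaw C, Sävje F, Spielman DA, Zhang P (2024) Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Heinrich S, Sindambiwe E (1999) Monte Carlo complexity of parametric integration. *J. Complexity* 15.

Matoušek J (1999) *Geometric Discrepancy*. Springer.

Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pasupathy R, Song Y (2021) Adaptive sequential sample average approximation for solving two-stage stochastic linear programs. *SIAM J. Optim.* 31. arXiv:2012.03761.

Protasov VY (1996) Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59.

Royset JO, Szechtman R (2013) Optimal budget allocation for sample average approximation. *Oper. Res.* 61:762–776.

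Stone CJ (1980) Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8.

Vershynin R (2018) *High-Dimensional Probability*. Cambridge University Press.

Wang Y, Hanasusanto GA, Ho CP (2024) Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764.

Wang Y, Zhang X (2025) "Over-optimizing" for normality: Budget-constrained uncertainty quantification for contextual decision-making. arXiv:2503.12747.

# Supplemental Material

## EC.1. Omitted Proofs

We use the following consequence of Hoeffding's and Dudley's inequalities (Vershynin 2018, Section 8.1). If $G_i$ are independent, integrable, random $C_F$-Lipschitz functions on $\mathcal Z$, and $\xi=\sum_ic_i(G_i-\mathbb EG_i)$ for fixed coefficients $c_i$, then
$$\mathbb E\sup_{z\in\mathcal Z:\,\|z-z^*\|\le r}|\xi(z)-\xi(z^*)|\le C\sqrt d\,C_F\|c\|\,r. \tag{EC.1}$$

### EC.1.1 Proof of Proposition 1

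#### A Technical Lemma

**Lemma EC.1.** *Let $E_n=\sqrt N(\hat f_n-f)$. Then:*

*(a) $\sup_{\mathcal Z}|E_n|=O_{\mathbb P}(1)$;*

*(b) $\sup_{\|z-z^*\|\le r_n}|E_n(z)-E_n(z^*)|=o_{\mathbb P}(1)$ for every deterministic $r_n\to0$;*

*(c) $E_n(z^*)\Rightarrow\mathcal N(0,\mathsf V)$.*

*If $s\le2$, then (a) and (b) also hold for $\bar E_n=\sqrt N(\bar f_n-f)$.*

*Proof.* For bounded $\varphi$ supported on the unit ball, computing the mean and variance gives
$$N^{-1}\sum_i\varphi(u_i)=p(x_0)\int\varphi+O_{\mathbb P}(h+N^{-1/2}). \tag{EC.2}$$
Hence $O_{\mathbb P}(N)$ weights are nonzero, and $\Sigma_n$ converges in probability to the positive definite matrix $p(x_0)\Sigma$. It follows that
$$\max_i(|w_i|+\bar w_i)=O_{\mathbb P}(1/N),\qquad \|w\|_1=O_{\mathbb P}(1),\qquad N\|w\|^2\xrightarrow{p}\frac{\int K_q^2}{p(x_0)}. \tag{EC.3}$$

By construction $\sum_iw_iU(u_i)=e_1$, so $\sum_iw_iP_z(x_i-x_0)=f(z)$. The bias therefore satisfies
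$$\sup_z\Big|\sum_iw_if(z,x_i)-f(z)\Big|\le\|w\|_1\,o(h^s)=o_{\mathbb P}(N^{-1/2}).$$

Condition on the covariates and let $\xi(z)=\sqrt N\sum_iw_i(F_i(z)-f(z,x_i))$. The variance of $\xi(z^*)$ is $N\sum_iw_i^2\sigma^2(x_i)$, which tends to $\mathsf V$ in probability. The absolute moments of order $2+\iota$ of its summands add up to $O_{\mathbb P}(N^{-\iota/2})$. Lyapunov's theorem gives (c), and (EC.1) then gives (a) and (b).

The random part of $\bar E_n$ is bounded in the same way. For its bias, write $P_z(x)=\sum_\alpha c_\alpha(z)x^\alpha$. On $\|x\|\le t$ we have $|P_z-P_{z'}|\le o(t^s)+C_F\|z-z'\|$, uniformly in $z,z'$. Equivalence of norms on polynomials of degree at most $q$ yields
$$|c_\alpha(z)-c_\alpha(z')|\le Ct^{-|\alpha|}\big(o(t^s)+C_F\|z-z'\|\big).$$
Since $|\alpha|\le s$, each $c_\alpha$ is continuous, and hence bounded, on $\mathcal Z$. Uniformly in $z$,
$$\sum_i\bar w_if(z,x_i)-f(z)=\sum_{1\le|\alpha|\le q}c_\alpha(z)\mu_\alpha+o(h^s),\qquad \mu_\alpha=\sum_i\bar w_i(x_i-x_0)^\alpha.$$
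For $|\alpha|=1$, symmetry of $K$ and (EC.2) give $\mu_\alpha=O_{\mathbb P}(h^2+hN^{-1/2})$. For $|\alpha|=2$, we have $|\mu_\alpha|\le h^2$. When $s\le2$, both are $O_{\mathbb P}(N^{-1/2})$. Boundedness and continuity of the $c_\alpha$ now give (a) and (b). ∎

#### Completing the Proof

Let $E=E_n$ in case (a) of the proposition and $E=\bar E_n$ in case (b). Near-optimality of $\tilde z$ gives
$$0\le\sqrt N\big(f(\tilde z)-f^*\big)\le E(z^*)-E(\tilde z)+o_{\mathbb P}(1).$$
By Lemma EC.1(a), $f(\tilde z)\to f^*$ in probability. Compactness and uniqueness imply $\tilde z\to z^*$ in probability. By Lemma EC.1(b), the right side is then $o_{\mathbb P}(1)$. Consequently,
$$\sqrt N\big(\hat f_n(\tilde z)-f^*\big)=E_n(\tilde z)+o_{\mathbb P}(1)=E_n(z^*)+o_{\mathbb P}(1).$$
Lemma EC.1(c) and $N=h_0^{d_x}n^{2\gamma}$ give (2). ∎

### EC.1.2 Proof of Theorem 1(i)

Throughout, one evaluation of $\hat f_n$ costs $O_{\mathbb P}(\Gamma^{2\gamma})$, and $2\gamma<1$.

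**Accuracy of a tournament.** Condition on the data. Fix a minimizer of $\hat f_n$ over $Q_0\cap\mathcal Z$ and a nested chain of cubes containing it. The representative of the level-$L$ cube in this chain has excess value at most $\|w\|_1C_F\sqrt d\,2^{-L}$.

At the cube of level $L-j$ in the chain, condition also on the winners of its children. For two such winners $z,z'$, the quantity
$$\frac{\|w\|_1}{k_j}\sum_t\operatorname{sgn}(w_{I_t})\big(F_{I_t}(z)-F_{I_t}(z')\big)$$
is unbiased for $\hat f_n(z)-\hat f_n(z')$. Its standard deviation is at most
$$\|w\|_1C_F\sqrt d\,2^{j-L}k_j^{-1/2}=\|w\|_1C_F\sqrt d\,2^{-L}j^{-2}.$$
Take $z'$ to be the winner of the child in the chain. The value of the selected point exceeds $\hat f_n(z')$ by at most the sum of $2^d$ absolute estimation errors. Summing over $j$ gives
$$\mathbb E\big[\hat f_n(\text{winner of }Q_0)\mid\text{data}\big]-\min_{Q_0\cap\mathcal Z}\hat f_n\le C\|w\|_12^{-L}. \tag{EC.4}$$

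**Cost of a tournament.** If $Q_0$ has level $l_0$, the number of evaluations is at most
$$\sum_{j=1}^{L-l_0}2^{d(L-l_0-j+1)}4^jj^4\le\begin{cases}C2^{d(L-l_0)},&d\ge3,\\ C4^LL^5,&d\le2.\end{cases} \tag{EC.5}$$

**The case $d\gamma<1$.** Take $Q_0=[0,1]^d$ and $2^L\asymp\Gamma^\gamma\log\Gamma$. The cost is $o(\Gamma)$ and the optimization error is $o_{\mathbb P}(\Gamma^{-\gamma})$. Proposition 1(a) applies.

**The case $d\gamma=1$.** Here $d\ge3$. Choose $2^{l_0}\asymp\log^2\Gamma$ and evaluate $\hat f_n$ at all representatives of level $l_0$. Retain the cubes whose value is within $1/\log\Gamma$ of the smallest, and let $\nu\in(0,1]$ be their total volume.

The function $\hat f_n$ varies by $O_{\mathbb P}(\log^{-2}\Gamma)$ within these cubes. Thus a cube containing its minimizer is retained with probability tending to one. By Lemma EC.1(a) and uniqueness, all retained cubes lie within $o_{\mathbb P}(1)$ of $z^*$. Hence $\nu=o_{\mathbb P}(1)$.

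Run a tournament in each retained cube with $2^L\asymp\Gamma^{1/d}\nu^{-1/(2d)}$. Evaluate $\hat f_n$ at the winners and return the best. By (EC.5), the cost beyond drawing the data is
$$O(\nu2^{dL})+O_{\mathbb P}(N\log^{2d}\Gamma)=O(\nu^{1/2}\Gamma)+o_{\mathbb P}(\Gamma)=o_{\mathbb P}(\Gamma).$$
By (EC.4), the optimization error is $O_{\mathbb P}(2^{-L})=o_{\mathbb P}(\Gamma^{-1/d})$. Proposition 1(a) applies again. ∎

### EC.1.3 Proof of Theorem 1(ii)

#### A Technical Lemma

The next lemma is the self-balancing walk in the form of Dwivedi and Mackey (2024). We include its short proof.

**Lemma EC.2.** *Let $a\ge2$, and let $b_1,b_2,\dots$ be fixed vectors with $\|b_t\|^2\le2$. Put $\psi_0=0$, $\alpha_t=\langle\psi_{t-1},b_t\rangle$, and $\psi_t=\psi_{t-1}+\varsigma_tb_t$. If $|\alpha_t|\le a$, let $\varsigma_t$ be a random sign with conditional mean $-\alpha_t/a$. Otherwise let $\varsigma_t=-\alpha_t/a$. Then, for every $t$ and every vector $\vartheta$,*
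$$\mathbb E\,e^{\langle\vartheta,\psi_t\rangle}\le e^{a\|\vartheta\|^2/2},\qquad \mathbb P(|\alpha_t|>a)\le2e^{-a/4}.$$

*Proof.* Let $\vartheta'=\vartheta-\langle\vartheta,b_t\rangle b_t/a$. In both cases, Hoeffding's lemma gives
$$\mathbb E\big[e^{\langle\vartheta,\psi_t\rangle}\mid\psi_{t-1}\big]\le\exp\big(\langle\vartheta',\psi_{t-1}\rangle+\langle\vartheta,b_t\rangle^2/2\big).$$
Since $\|b_t\|^2\le a$, we have $\|\vartheta'\|^2\le\|\vartheta\|^2-\langle\vartheta,b_t\rangle^2/a$. The first claim follows by induction. The second is its Chernoff bound in the direction $b_t$. ∎

#### Completing the Proof

If $d\le2$, part (i) applies because $1/\gamma>2$. Let $d\ge3$ and run Algorithm 1.

**One halving.** Condition on the current list, and let $\phi$ and $\phi'$ be its averages before and after halving. Then
$$\phi'-\phi=\frac1k\sum_t\varsigma_tH_t .$$
Each $H_t$ is $2C_F$-Lipschitz, and level $l$ has at most $2^{dl}$ cubes. Thus $\|v_t\|^2\le16dC_F^2L$ and $\Lambda^2\le CL$.

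Set $b_t=(e_t,v_t/\Lambda)$ with $e_t\in\mathbb R^{k/2}$. The first blocks are orthogonal, so Step 4 coincides with the walk of Lemma EC.2 until it aborts. It aborts with probability at most $ke^{-a/4}$.

Fix $z\in\mathcal Z$ and nested cubes $[0,1]^d=Q_0\supset\dots\supset Q_L\ni z$. Define $\vartheta_z$ as follows. Its first block has entries $H_t(z)-H_t(z_{Q_L})$. Its second block has the entry $\Lambda2^{ld/2-l}$ at $Q_l$, for $1\le l\le L$, and zeros elsewhere. Telescoping gives
$$\langle\vartheta_z,b_t\rangle=H_t(z)-H_t(z_{Q_0}).$$
Using $d\ge3$, then $2^{dL}\le k$, and then $4^{-L}\le\varepsilon^2k$, we obtain
$$\|\vartheta_z\|^2\le Ck4^{-L}+\Lambda^2\sum_{l\le L}2^{l(d-2)}\le C4^{-L}\big(k+L2^{dL}\big)\le CL\varepsilon^2k^2.$$
By Lemma EC.2,
$$\mathbb P\big(|\langle\vartheta_z,\psi_{k/2}\rangle|>a\|\vartheta_z\|\big)\le2e^{-a/2}.$$
Take a union bound over an $\varepsilon$-net of $\mathcal Z$ of size $O(\varepsilon^{-d})$. The function $\phi'-\phi$ is $C_F$-Lipschitz and $L=O(\log\Gamma)$. Therefore
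$$\operatorname{osc}(\phi'-\phi)\le C\varepsilon\log^{5/2}\Gamma,$$
except on an event whose probability decays faster than every power of $\Gamma$, uniformly over lists.

**All halvings.** By (EC.1), applied conditionally on the data, the initial average differs from $\bar f_n$ by a function with oscillation $O_{\mathbb P}(\varepsilon)$. There are $O(\log\Gamma)$ halvings. The final average $\phi_*$ therefore satisfies
$$\operatorname{osc}(\phi_*-\bar f_n)=O_{\mathbb P}(\varepsilon\log^{7/2}\Gamma)=o_{\mathbb P}(\Gamma^{-\gamma}). \tag{EC.6}$$
Each halving uses at most $2k2^{dL}\le2\Gamma/\log^2\Gamma$ evaluations, and the solver costs at most $\Gamma/\log\Gamma$. The procedure is thus admissible.

**The solver's error.** Since $k<2\varepsilon^{-2}$ throughout, we have $2^{dL}\le C(\varepsilon\sqrt k)^{-d}$. When Step 2 exits, at least one of the following holds:
$$k^{1+d/2}\le C\varepsilon^{-d},\qquad k^{d/2-1}\le C\varepsilon^{-d}\Gamma^{-1}\log^2\Gamma.$$
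Up to powers of $\log\Gamma$, it follows that $m\ge\Gamma^{\lambda}$, where
$$\lambda=\min\Big\{1-\frac{2d\gamma}{d+2},\ \frac{d(1-2\gamma)}{d-2}\Big\}.$$
The inequality $\beta\lambda>\gamma$ is equivalent to $1/\gamma>\overline\omega$. Together with (EC.6), it gives
$$\bar f_n(\tilde z)-\min\bar f_n\le\Delta m^{-\beta}+\operatorname{osc}(\phi_*-\bar f_n)=o_{\mathbb P}(\Gamma^{-\gamma}).$$
Proposition 1(b) completes the proof. ∎

### EC.1.4 Proof of Theorem 2

Stop the procedure, with output zero, before any operation that would take its cost above $2\Gamma$. On each fixed instance, this changes the output with probability tending to zero.

In each case we construct a random instance, increasing budgets $\Gamma_j$, and numbers $\lambda_j\ge j\epsilon_{\Gamma_j}$ such that
$$\liminf_j\mathbb P\big(|\hat v_{\Gamma_j}-f^*|\ge\lambda_j\big)\ge\tfrac12, \tag{EC.7}$$
where the probability includes the choice of instance. By the reverse Fatou lemma, on some fixed instance these probabilities have upper limit at least $1/2$. This proves the claim.

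Throughout, $X$ is uniform on a cube centered at $x_0$.

**Part (i).** Let $F(z;y)=y+\|z\|^2$, and let the solver always return $0$. Let $Y=\mu(X)+\zeta$, with $\zeta$ standard normal and independent of $X$. Then $f^*=\mu(x_0)$.

Take a smooth function $\varphi:\mathbb R^{d_x}\to[0,1]$ that equals one for $\|u\|\le1/2$ and zero for $\|u\|\ge1$. With independent fair signs $\theta_j$, set
$$\mu(x)=\sum_j\theta_j\lambda_j\,\varphi\Big(\frac{x-x_0}{h_j}\Big),\qquad h_j=\Gamma_j^{-1/(2s+d_x)},\qquad\lambda_j=2^{-j}h_j^s.$$
Because $\epsilon_\Gamma=o(\Gamma^{-\gamma_s})$, we can choose $\Gamma_j$ so that $\lambda_j\ge j\epsilon_{\Gamma_j}$. Assumption 2 holds, since
$$|\mu(x)-\mu(x_0)|\le\sum_{j:\,h_j\le2\|x-x_0\|}2^{-j}h_j^s=o(\|x-x_0\|^s).$$
For $s=2$, the series and its first two derivatives converge uniformly, so $\mu$ is twice continuously differentiable.

Flipping $\theta_j$ changes $f^*$ by $2\lambda_j$. The Kullback–Leibler divergence between the two resulting laws of $2\Gamma_j$ observations is at most $C\Gamma_jh_j^{d_x}\lambda_j^2=C4^{-j}$. By Pinsker's inequality, their total variation distance tends to zero, which gives (EC.7).

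**Part (ii).** Let $Y=(Y',Y'')$, where $Y'$ is standard normal, $Y''$ is uniform on $[0,1)$, and $X,Y',Y''$ are independent. For a cube $Q$, let $\operatorname{tent}_Q(z)$ be the sup-norm distance from $z$ to $\mathbb R^d\setminus Q$.

We build nested cubes $Q_j$ with deterministic sides $R_j$, starting from $Q_1=\mathcal Z$:

1. Let $Q_j'$ and $Q_j''$ be two opposite corner subcubes of $Q_j$, each of side $R_j/2$.
2. For an integer $M_j\ge1$, divide $Q_j'$ into $M_j^d$ cells of side $\rho_j=R_j/(2M_j)$.
3. Choose a cell $C_j$ and a multiplier $\theta_j\in\{1,2\}$, uniformly and independently.
4. Let $Q_{j+1}$ be concentric with $C_j$, with side $R_{j+1}=\rho_j/2$.

Put
$$g=-\sum_j\theta_j\min\{\rho_j/4,\operatorname{tent}_{C_j}\},\qquad F(z;y)=y'+g(z).$$
The $j$th summand is zero outside $C_j$ and constant on $Q_{j+1}$. The gradients of the summands thus have disjoint supports up to null sets, so $g$ is $2$-Lipschitz. Its unique minimizer is the point in $\bigcap_jQ_j$. We have $f(z,x)=g(z)$ and $f^*=-\sum_j\theta_j\rho_j/4$, so all the stated assumptions hold.

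Suppose that
$$M_j^d/\Gamma_j\to\infty,\qquad \lambda_j:=\rho_j/8\ge j\epsilon_{\Gamma_j}. \tag{EC.8}$$
Condition on the earlier stages, the data, and the procedure's randomness. Consider the run at budget $\Gamma_j$ with everything supported in $C_j$ removed from $F$. This run does not depend on $C_j$ or $\theta_j$.

It queries at most $2\Gamma_j$ points, each lying in at most $2^d$ closed cells. It therefore queries $C_j$ with probability at most $2^{d+1}\Gamma_j/M_j^d$, which tends to zero. If it does not, the actual run is identical for both values of $\theta_j$. These two values give optimal costs that differ by $2\lambda_j$, so (EC.7) holds.

To obtain (EC.8), take $M_j=\lceil j\Gamma_j^{1/d}\rceil$. Since $\epsilon_\Gamma=o(\Gamma^{-1/d})$, the second condition holds when $\Gamma_j$ is large enough given $R_j$.

**Part (iii).** Choose $\gamma'<\gamma$ with $1/\gamma'<\min\{d,\underline\omega\}$. Use the same construction with $M_j=\lceil\Gamma_j^{\gamma'}\rceil$. Condition (EC.8) holds if the budgets grow fast enough. It remains to supply a solver that reveals nothing about $C_j$ or $\theta_j$ within budget $2\Gamma_j$.

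*The decoys.* Let $T_j$ be the least power of two with $T_j\ge\max\{2,4\Gamma_j\rho_j^{1/\beta}\}$. Let $\chi_0\equiv1,\chi_1,\dots,\chi_{T_j-1}$ be the Walsh functions that are constant on the $T_j$ dyadic intervals of $[0,1)$. They are orthonormal and take the values $\pm1$.

Inside $Q_j''$, choose cubes $B_{j,l}^+$ and $B_{j,l}^-$, for $1\le l<T_j$, with disjoint interiors and side $2b_j$, where
$$b_j=\frac{R_j}{4\lceil(2T_j)^{1/d}\rceil}\ge\frac{R_j}{16\,T_j^{1/d}}.$$
Redefine
$$F(z;y)=y'+g(z)+\sum_j\sum_{l=1}^{T_j-1}\chi_l(y'')\big(\operatorname{tent}_{B_{j,l}^+}(z)-\operatorname{tent}_{B_{j,l}^-}(z)\big).$$
The new terms have mean zero, so $f$ is unchanged. Their supports have disjoint interiors, and $g$ is constant on each. Hence $F$ is still $2$-Lipschitz.

We have $T_j\le8\max\{1,\Gamma_j^{1-\gamma'/\beta}\}$ and $\rho_j\le R_j\Gamma_j^{-\gamma'}/2$. The inequality $1/\gamma'<\underline\omega$ is equivalent to
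$$(1-\gamma'/\beta)(1/2+1/d)<\gamma'.$$
By taking the budgets large enough, we can therefore also ensure
$$b_jT_j^{-1/2}\ge\rho_j. \tag{EC.9}$$

*Few scenarios always leave a deep decoy.* Let $\pi$ be a probability vector on $k\le T_j/2$ outcomes, and put $\hat\pi_l=\sum_i\pi_i\chi_l(y_i'')$. Let $\pi(I)$ be the mass that $\pi$ gives to the dyadic interval $I$. At most $k$ intervals have positive mass. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{l=0}^{T_j-1}\hat\pi_l^2=T_j\sum_I\pi(I)^2\ge\frac{T_j}{k}\ge2.$$
Since $\hat\pi_0=1$,
$$\max_{1\le l<T_j}|\hat\pi_l|\ge T_j^{-1/2}. \tag{EC.10}$$

*The solver.* Given $\phi=\sum_{i=1}^k\pi_iF(\cdot\,;y_i)$ and $m$, let $j$ be the least index with $km\le2\Gamma_j$. Define the $m$th iterate as the lexicographically first minimizer of $\phi$ over $\mathcal Z\setminus\operatorname{int}Q_j'$.

We check that this solver has order $\beta$ with $\Delta=1$. Let $\ell$ be the constant value of $\phi$ on the boundary of $Q_j'$. The returned point has value at most $\ell$.

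Because $\rho_{i+1}\le\rho_i/4$, the wells of stages $i\ge j$ have total depth at most $2\rho_j/3$. Decoys of stages $i>j$ have height at most $R_{j+1}/4=\rho_j/8$. Hence $\phi\ge\ell-\rho_j$ on $Q_j'$. There are two cases:

- If $m^{-\beta}\ge\rho_j$, the returned point is within $m^{-\beta}$ of optimal.
- If $m^{-\beta}<\rho_j$, then $k\le2\Gamma_j\rho_j^{1/\beta}\le T_j/2$. By (EC.9) and (EC.10), the center of some $B_{j,l}^\pm$ has value at most $\ell-\rho_j$. The returned point is then exactly optimal.

Every iterate obtainable within budget $2\Gamma_j$ depends only on $F$ outside $\operatorname{int}Q_j'$. It thus does not depend on $(C_i,\theta_i)_{i\ge j}$. The argument of part (ii) applies with these solver outputs included and gives (EC.7). ∎

### EC.1.5 Proof of Theorem 3

#### A Technical Lemma

We may assume that $\mathcal Z$ has nonempty interior, since otherwise we can work in its affine hull. Let $\varrho$ be the ratio between the radii of a ball containing $\mathcal Z$ and a ball contained in it. Set
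$$r=\frac1{4d^{3/2}},\qquad t=\frac1{20d^{3/2}},\qquad\eta=\frac{t^2}{64d^2}.$$

**Lemma EC.3.** *For each $\tau\in(0,1)$, there is a deterministic method, depending only on $\mathcal Z$ and $\tau$, that evaluates a bounded function $\phi:\mathcal Z\to\mathbb R$ at most*
$$O\big(d^6\log(2\varrho/\tau)\log(2+\operatorname{osc}\phi/\tau)\big)$$
*times and has the following guarantee. Suppose $g$ is continuous and convex, with minimum $g^*$, and $|\phi-g|\le\epsilon+\eta(g-g^*)$ on $\mathcal Z$. Then the output satisfies*
$$\phi(\tilde z)-\inf\phi\le2D,\qquad D:=\frac{\epsilon+(1+\operatorname{osc}g)\tau}{\eta}.$$

*Proof.* **The method.** Maintain an ellipsoid $\{c+Ax:\|x\|\le1\}$, starting from the outer ball. Each round finds a unit vector $u$ and replaces the ellipsoid by the smallest one containing its part $\langle u,x\rangle\le1/(2d)$.

For $d\ge2$, the shallow-cut formula (Grötschel et al. 1988, Section 3.3) gives the volume ratio
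$$\frac{d+1/2}{d+1}\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\le e^{-1/(8(d+1))}.$$
For $d=1$, the ratio is $3/4$ and obeys the same bound. Run at most $1+\lceil8d(d+1)\log(\varrho/\tau)\rceil$ rounds, choosing $u$ as follows.

1. If some point $c\pm Ae_j/(2d)$ lies outside $\mathcal Z$, a separating hyperplane gives a cut that keeps every feasible point. Use that cut and end the round.
2. Otherwise call $c$ a *tested center*. The convex hull of those $2d$ points contains $c+Ax$ for all $\|x\|\le2r$. Define $W(u)=\phi(c+rAu)-\phi(c)$, and let $u$ maximize $W$ over the vectors $\pm e_j$. If $W(u)<\tau$, stop the method.
3. Take an orthonormal basis $v_1,\dots,v_{d-1}$ of $u^\perp$. If a neighbor $u'=\sqrt{1-t^2}\,u\pm tv_j$ has $W(u')>(1+t^2)W(u)$, move to it and repeat this step. Otherwise cut with $u$.

Return the tested center with the smallest value of $\phi$. Each round makes $O(t^{-2}\log(2+\operatorname{osc}\phi/\tau))$ moves of $O(d)$ evaluations each, which gives the stated count.

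**Validity of the cuts.** Let $z_g$ minimize $g$, and put $\mathcal S=z_g+\tau(\mathcal Z-z_g)$. On $\mathcal S$ we have $g-g^*\le\tau\operatorname{osc}g\le D$.

Suppose the ellipsoid contains $\mathcal S$, and its center is tested with $\delta_c:=g(c)-g^*>D$. We show that the method does not stop in Step 2 and that its cut keeps $\mathcal S$.

Let $G(u)=g(c+rAu)-g(c)$, wherever this is defined. Since $\epsilon\le\eta\delta_c$,
$$|W-G|\le\eta(4\delta_c+G). \tag{EC.11}$$
The function $G$ takes the value $-\delta_c$ within distance $1/r$ of the origin. Its subgradients at the origin thus have norm at least $r\delta_c$, so
$$\max_{j,\pm}G(\pm e_j)\ge\frac{r\delta_c}{\sqrt d}=\frac{\delta_c}{4d^2}.$$
By (EC.11), the search starts with $W\ge\delta_c/(8d^2)\ge\tau$. The method therefore does not stop, and $W$ only increases afterwards.

At the final $u$, we have $4\eta\delta_c\le t^2W(u)/2$. Applying (EC.11) at $u$ and at each neighbor $u'$ gives
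$$G(u)\ge(1-t^2)W(u),\qquad G(u')\le(1+2t^2)W(u).$$
Hence $G(u')-G(u)\le4t^2G(u)$.

Let $\xi=\lambda u+\xi_\perp$, with $\xi_\perp\perp u$, be a subgradient of $G$ at $u$. Since $G(0)=0$, we have $\lambda\ge G(u)>0$. At the neighbors,
$$4t^2\lambda\ge G(u')-G(u)\ge-t^2\lambda\pm t\langle\xi,v_j\rangle.$$
It follows that $\|\xi_\perp\|\le5t\sqrt d\,\lambda$.

If $c+Ax\in\mathcal S$, then $\|x\|\le1$ and $G(x/r)\le0<G(u)$. Thus $\langle\xi,x/r-u\rangle\le0$, which implies
$$\langle u,x\rangle\le r+5t\sqrt d\le\frac1{2d}.$$
The cut therefore keeps $\mathcal S$.

**Conclusion.** Suppose no tested center had $\delta_c\le D$. Then all rounds would be completed and the last ellipsoid would contain $\mathcal S$. Its volume would be less than $\tau^d\operatorname{vol}\mathcal Z=\operatorname{vol}\mathcal S$, a contradiction.

Some tested center thus has $\phi(c)\le g^*+(1+\eta)D+\epsilon$. Since $\inf\phi\ge g^*-\epsilon$ and $\epsilon\le\eta D$, the claim follows. ∎

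#### Completing the Proof

Take $\phi=\hat f_n$ and $g=f+N^{-1/2}E_n(z^*)$. The function $g$ is convex, and $g-g^*=f-f^*$. Let
$$r_n=\sup\{\|z-z^*\|:z\in\mathcal Z,\ f(z)-f^*\le N^{-1/4}\}.$$
Uniqueness and compactness imply $r_n\to0$.

Within distance $r_n$ of $z^*$, Lemma EC.1(b) gives $\sup|\phi-g|=o_{\mathbb P}(N^{-1/2})$. Elsewhere, Lemma EC.1(a) shows that, with probability tending to one,
$$|\phi-g|\le\eta N^{-1/4}\le\eta(g-g^*).$$
The hypothesis of Lemma EC.3 thus holds with a random $\epsilon=o_{\mathbb P}(\Gamma^{-\gamma})$, which the method does not need to know.

Take $\tau=1/\Gamma$. The optimization error is then $o_{\mathbb P}(\Gamma^{-\gamma})$. Since $\operatorname{osc}\hat f_n=O_{\mathbb P}(1)$, there are $O_{\mathbb P}(d^6\log^2\Gamma)$ evaluations, at a total cost of $O_{\mathbb P}(N\log^2\Gamma)=o_{\mathbb P}(\Gamma)$. Proposition 1(a) completes the proof. ∎

### EC.1.6 Proof of Corollary 2

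Let $\hat\sigma(z)$ be the $\bar w$-weighted standard deviation of the values $F_i(z)$. A standard deviation is a seminorm, so
$$|\hat\sigma(\tilde z)-\hat\sigma(z^*)|\le C_F\|\tilde z-z^*\|=o_{\mathbb P}(1).$$
Conditionally on the covariates, the variables $F_i(z^*)$ with $\bar w_i>0$ are independent and have uniformly bounded moments of order $2+\iota$. Their first two moments converge uniformly to those at $x_0$. Since $\max_i\bar w_i=o_{\mathbb P}(1)$, the weak law for weighted sums gives $\hat\sigma^2(z^*)\to\sigma^2(x_0)$ in probability.

By (EC.3), $N\hat\sigma^2\|w\|^2\to\mathsf V$ in probability. The result follows from (2) and Slutsky's theorem. ∎
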